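# Limits of Identifying Negative Transfers among Random Tasks: A Plateau at the Linear Surrogate

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative transfer in multitask learning can be predicted by training on random subsets of $k$ source tasks and fitting a linear surrogate to the outcomes. Li, Nguyen, and Zhang (2023) introduced this method. They asked why linear models do well and whether adaptive sampling could make stronger models affordable. We answer both questions for tasks with independent random directions in high dimension $p$. The goal is to predict the transfer from a random subset of $\alpha$ tasks, and the tasks are observed only through training runs of finite precision.

First, suppose the tasks form two groups of comparable size and the learner is rotation invariant. Then a linear surrogate with a scalar link, fitted to $n\gg k$ random runs, is asymptotically as accurate as every adaptive procedure that receives $o(\min\{kp,k^2/\alpha^2\})$ bits. For general invariant losses, this range is tight up to a logarithm.

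Second, we determine the optimal accuracy in an example with Gaussian tasks, a shared linear encoder of width proportional to $p$, and $p\lesssim\alpha\ll k$. With a fixed number of bits per run, it tends to $1/2$ for $n\ll k$, to an explicit constant for $k\ll n\ll kp$, and to $1$ for $n\gg kp$. A linear surrogate attains the constant. For width $p/2$ and $\alpha\gg p$, the constant is $1-\frac1\pi\arccos\frac{8}{3\pi}\approx0.823$.

## 1 Introduction

Multitask learning (MTL) supports a target task that has little data by sharing a model with source tasks. Some combinations of sources help, while others do worse than single-task learning (STL). Testing one combination costs a training run, so one would like to predict the outcome from few runs.

Earlier methods combine pairwise task affinities (Standley et al., 2020; Fifty et al., 2021). Building on datamodels (Ilyas et al., 2022), Li, Nguyen, and Zhang (2023) instead regress the target loss on the indicator vector of a random $\alpha$-subset of the $k$ sources. In their experiments, the fit converges within $8k$ runs and predicts the sign of transfer with an $F_1$-score of about $0.8$. They leave open why a linear model is this strong, and whether adaptive sampling would allow more powerful surrogates.

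Existing analyses describe the error of a chosen surrogate (Saunshi et al., 2023; Zhang et al., 2026). They do not say whether some other method could remove that error at a similar cost. This paper proves that, for random tasks, no method can until its budget is much larger. We split each task into a *profile*, which records its relation to the target, and a random *direction*, which determines its remaining interactions with other sources. The profiles are cheap to learn, while the directions are expensive.

*Our first result* covers every rotation-invariant learner, including fully connected networks trained by gradient descent from Gaussian initialization. It needs no smoothness or convexity. Suppose the tasks fall into groups of size $\Omega(k)$, each with a common profile. As the dimension $p$ grows, $o(\min\{kp,k^2/\alpha^2\})$ bits of adaptively gathered information give no advantage over knowing the groups. With two groups, as in the analysis of Li et al., the best prediction is therefore a function of a linear surrogate. See Theorem 2.1.

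*Our second result* computes the height and length of this plateau for a shared linear encoder with task-specific heads and Gaussian tasks. We take the width proportional to $p$ and assume $p\lesssim\alpha\ll k$. The least-squares surrogate of Li et al. reaches an accuracy strictly between $1/2$ and $1$, given by the Marchenko–Pastur law. No procedure improves on it with $o(kp)$ bits, whereas $n\gg kp$ one-bit runs give accuracy tending to one. See Theorem 3.1.

**Summary of Contributions.** First, we bound what any short transcript reveals about any rotation-invariant function of a random subset of tasks. Second, we deduce that linear surrogates are optimal over a range of budgets, and we show that this range is nearly tight. Third, we solve an example in which both ends of the plateau are located without logarithmic loss.

**Organization.** Section 2 gives the setup and the general lower bound. Section 3 analyzes the shared encoder. Section 4 discusses related work, and Section 5 concludes. The appendix contains the proofs.

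## 2 A Lower Bound for All Rotation-Invariant Learners

We first describe the tasks and the procedures being compared. We then state the lower bound and show that its range cannot be extended by more than a logarithm.

### 2.1 Preliminaries

**Problem Setup.** Task $0$ is the target, and $[k]=\{1,\dots,k\}$ indexes the sources. As in Li et al., task $i$ has features $x\sim N(0,I_p)$ and label $x^\top\beta_i$ plus independent noise. Fix a subspace $V$ containing $\beta_0$ with $q=\dim V^\perp\ge3$. The main case is $V=\operatorname{span}(\beta_0)$, where $q=p-1$. Write
$$\beta_i=v_i+s_iz_i,\qquad v_i\in V,\quad s_i\ge0 .$$
The *profile* of task $i$ is $\pi_i=(v_i,s_i)$. Given the profiles, the *directions* $z_1,\dots,z_k$ are independent, with the uniform law $\sigma$ on the unit sphere of $V^\perp$.

Let $f(S)$ be the target's test loss when the sources in $S$ are used, averaged over training data and seeds. A function of $(\beta_i)_{i\in S}$ is *invariant* if it is Borel, symmetric in its arguments, and unchanged when one orthogonal map fixing $V$ pointwise is applied to all of them.

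We assume that $f$ is invariant. This holds if the learner treats the sources symmetrically and commutes with orthogonal maps of the features. An example is a fully connected network trained by gradient descent from an isotropic Gaussian initialization (cf. Ng, 2004).

**Positive vs. Negative Transfer.** Write $f(\emptyset)$ for the STL loss. Set $Y(S)=1$ if $f(S)<f(\emptyset)$, and $Y(S)=-1$ otherwise. The test subset $T$ is uniform among the $\alpha$-subsets of $[k]$ and independent of everything else. The *accuracy* of a prediction $\hat Y$ is $\Pr[\hat Y(T)=Y(T)]$, taken over the tasks, the runs, and $T$.

**Surrogate Models and Procedures.** A linear surrogate is a function $g_\theta(S)=\sum_{i\in S}\theta_i$. A general *procedure* knows the model and has unlimited computation, but it observes the tasks only through $n$ adaptively chosen runs. Each run returns $B$ bits. For instance, a validation accuracy on $m$ examples takes $\lceil\log_2(m+1)\rceil$ bits.

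Our lower bounds place no other restriction on a run. It may use any subset size, task weights, downsampling, or early stopping. The transcript $M$ consists of the procedure's random seed and the answers. With $H=nB$, the mutual information between $M$ and the tasks is at most $H$ nats. The same bound holds conditionally on any value of the profiles.

### 2.2 Limits of Adaptive Sampling

In this section, $[k]$ is partitioned into fixed groups, and tasks in the same group share a profile. Taking $v_i=\beta_0$ and two values of $s_i$ gives the good and bad tasks of Li et al., displaced from the target in random directions.

For an invariant function $F$, let $\bar F(S)$ be its mean over the directions. This mean depends only on how many tasks $S$ takes from each group. The best accuracy available from the groups alone is
$$\mathrm{acc}_0=\tfrac12+\tfrac12\mathbb E|\bar Y(T)|.$$

**Theorem 2.1.** *Suppose every group has at least $k_0\ge2\alpha$ tasks and $H\ge1$. For every procedure and every invariant $F$ with values in $[-1,1]$,*
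$$\mathbb E\Big(\mathbb E[F(T)\mid M,T]-\bar F(T)\Big)^2\le\varepsilon^2:=\frac8q+\frac{16H}{k_0q}+\frac{36\alpha\sqrt H}{k_0}.\tag{1}$$
*In particular, the accuracy of the procedure is at most $\mathrm{acc}_0+\varepsilon/2$.*

If $k_0=\Omega(k)$ and $q\to\infty$, then $\varepsilon\to0$ whenever $H=o(\min\{kq,k^2/\alpha^2\})$. With two groups, linearly many runs already approach $\mathrm{acc}_0$.

**Corollary 2.2.** *In the setting of Theorem 2.1, suppose there are two groups. Observe $Y$ on $n'$ independent uniform $\alpha$-subsets. Choose the best-fitting rule $\psi(g_\theta(S))$ with $\theta\in\{0,1\}^k$ and $\psi:\{0,\dots,\alpha\}\to\{\pm1\}$. No procedure receiving $H$ bits exceeds its accuracy by more than $\varepsilon/2+\sqrt{k/n'}$.*

The corollary counts runs and does not bound the time needed to find the best fit. The following artificial loss shows that both terms in $\min\{kq,k^2/\alpha^2\}$ are needed.

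**Example 2.3 (Conflicting pairs).** Take one group with $s_i=1$, and let $2\le\alpha\le k/2$. Two tasks *conflict* if $\langle z_i,z_j\rangle<t$, where $t$ is chosen to give this event probability $1/(\alpha(\alpha-1))$. Let transfer be negative exactly when $S$ contains a conflict. Then $\mathrm{acc}_0\le5/8$, but $O(\min\{kq,k^2/\alpha^2\}\log k)$ one-bit runs give accuracy $0.9$.

**Proof Overview.** A transcript may describe a few coordinates of every task precisely. An invariant function, however, must spread its dependence over all coordinates. The first lemma quantifies this.

**Lemma 2.4.** *Let $K$ be a continuous, positive semidefinite, orthogonally invariant kernel on the unit sphere of $\mathbb R^q$, with $q\ge3$. Suppose $K(u,u)=w$ and $\int K(u,\cdot)\,d\sigma=0$. Then every probability measure $\mu$ satisfies*
$$\iint K\,d\mu\,d\mu\le\frac{4w}{q}\big(\mathrm{KL}(\mu\|\sigma)+1\big).$$

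The main difficulty is that conditioning on $M$ makes the tasks dependent. We reveal the directions in $T$ one at a time, and test each new direction against many disjoint choices of the earlier ones. A short transcript cannot be tailored to all these choices.

To state this step, let $C_1,\dots,C_\alpha\subseteq[k]$ be pairwise equal or disjoint, each of size at least $k_0\ge2\alpha$. Independently of $(z,M)$, draw $J$ uniformly among tuples of distinct indices with $J_j\in C_j$. For each value of $J$, let $F_J$ be a Borel function of $\alpha$ directions, with values in $[-1,1]$, that is unchanged by a common orthogonal map. For fixed $J$, define
$$\Delta_{J,j}=\mathbb E[F_J(z_J)\mid z_{J_1},\dots,z_{J_j}]-\mathbb E[F_J(z_J)\mid z_{J_1},\dots,z_{J_{j-1}}].$$
Put $w_j=\max_J\mathbb E\Delta_{J,j}^2$ and $h_j=\mathbb E[\Delta_{J,j}\mid M,J]$.

**Lemma 2.5.** *If $I(z;M)\le H$, then for every $j$ and every $0<\tau\le1/4$,*
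$$\mathbb Eh_j^2\le w_j\Big(\frac4q+\frac{8H}{k_0q}+4\tau\Big)+\frac{16\alpha H}{k_0^2\tau}.\tag{2}$$

In the group model, $\sum_jw_j\le1$ and the $h_j$ are nearly orthogonal. This is why the term $H/(k_0q)$ in (1) carries no factor of $\alpha$. The proofs are in Appendices A.1–A.3.

## 3 The Learning Curve for a Shared Linear Encoder

Theorem 2.1 does not say how much error remains on the plateau. We now compute this error for a standard architecture and find the budget at which it disappears.

### 3.1 Constructing the Example

Let $\beta_0=e$ be a unit vector, and let $\beta_1,\dots,\beta_k$ be independent $N(0,I_p)$ vectors. Their common scale will not matter. Take $V=\operatorname{span}(e)$, so that the profile of task $i$ is $(a_i,s_i)$ with $a_i=\langle\beta_i,e\rangle$.

The model has a shared encoder $x\mapsto U^\top x$ of width $r$ and one linear head per task. As in few-shot representation learning (Du et al., 2021), the data-rich sources determine the encoder, and the target fits its own head. We train the encoder on the population losses, so it minimizes $\sum_{i\in S}\min_\psi\|U\psi-\beta_i\|^2$. Its span is therefore the top $r$-dimensional eigenspace of
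$$A_S=\sum_{i\in S}\beta_i\beta_i^\top$$
(cf. Wu et al., 2020). Let $P_S$ be the projection onto this space.

The target fits its head by least squares on $2p+1$ examples with standard Gaussian noise. STL uses least squares on all $p$ features. Features omitted by the encoder add independent noise of variance $1-e^\top P_Se$. The usual formula for Gaussian least squares then gives $f(\emptyset)=2$ and
$$f(S)=(2-e^\top P_Se)\frac{2p}{2p-r}=2-\frac{2p}{2p-r}\Big(e^\top P_Se-\frac rp\Big).\tag{3}$$
We chose the sample size so that the two signs of transfer are asymptotically equally common.

We let $p\to\infty$ with
$$p/\alpha\to\gamma\in[0,\infty),\qquad r/p\to\rho\in(0,1),\qquad\rho\gamma<1,\qquad\alpha/k\to0.\tag{4}$$
Let $\nu$ be the Marchenko–Pastur law standardized to mean $0$ and variance $1$. It has density
$$\frac{\sqrt{4-(x-\sqrt\gamma)^2}}{2\pi(1+\sqrt\gamma\,x)}\quad\text{on }|x-\sqrt\gamma|<2,$$
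together with an atom of mass $1-1/\gamma$ at $-1/\sqrt\gamma$ if $\gamma>1$. Choose $t$ with $\nu((t,\infty))=\rho$, and define
$$R=\frac{1}{\sqrt{\rho(1-\rho)}}\int_t^\infty x\,d\nu(x),\qquad\mathrm{acc}_R=1-\frac{\arccos R}{\pi}.$$
The number $R$ is the correlation of $x$ and $\mathbf 1\{x>t\}$ under $\nu$, so $0<R<1$.

### 3.2 Analysis of the Example

**Theorem 3.1.** *In this example, under (4), the following hold.*

* *(a) If $H=o(k)$, every procedure has accuracy $1/2+o(1)$.*
* *(b) If $H=o(kp)$, every procedure has accuracy at most $\mathrm{acc}_R+o(1)$. Any real-valued prediction it makes has correlation at most $R+o(1)$ with $f(T)$.*
* *(c) Fit $g_{\hat\theta}$ by least squares to the values of $f$ on $n\ge16k\log k$ independent uniform $\alpha$-subsets. Comparing $g_{\hat\theta}(T)$ with $f(\emptyset)$ has accuracy $\mathrm{acc}_R+o(1)$. After centering and scaling, $(g_{\hat\theta}(T),f(T))$ converges in law to a normal pair with correlation $R$. A linear surrogate built from the one-bit outcomes $Y$ attains the same accuracy whenever $n/k\to\infty$.*
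* *(d) If $n/(kp)\to\infty$, some procedure that observes $Y$ on $n$ random $\alpha$-subsets has accuracy $1-o(1)$.*

Thus the method of Li et al. is optimal even against adaptive competitors with $o(kp)$ bits. Rounding $f$ to $O(\log p)$ bits does not affect (c). The procedure in (d) is not computationally efficient.

For $\gamma=0$, we have $R=(4-t^2)^{3/2}/(6\pi\sqrt{\rho(1-\rho)})$. At half width, this gives $R=8/(3\pi)$ and $\mathrm{acc}_R\approx0.823$. We attach no significance to the numerical agreement with the scores that Li et al. report. For fixed $\gamma$, $R\to0$ as $\rho\to0$, so with a narrow encoder every procedure on the plateau is close to guessing.

**Proof Overview.** Define
$$X(S)=\sqrt{\frac{p}{2\rho(1-\rho)}}\Big(e^\top P_Se-\frac rp\Big),\qquad L(S)=\sum_{i\in S}\frac{a_i^2-1}{\sqrt{2\alpha}}.$$
By (3), $Y=\operatorname{sign}X$ almost surely. The function $L$ is a linear surrogate.

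Let $(\xi,\zeta)$ be standard normal variables with correlation $R$, and let $\Phi$ be the normal distribution function. The conditional means of $\xi$ and $\operatorname{sign}\xi$ given $\zeta=l$ are
$$m_X(l)=Rl,\qquad m_Y(l)=2\Phi\big(Rl/\sqrt{1-R^2}\big)-1.$$
An *invariant polynomial* is an invariant function that is a polynomial in the entries of $A_S$, with its degree measured in those entries. We write $\|\cdot\|_2$ for the $L^2$ norm over all randomness. The first lemma says that $L$ captures everything the profiles can predict.

**Lemma 3.2.** *Fix an $\alpha$-subset, and let $y\in\{X,Y\}$.*

* *(i) $(X,L)$ converges in law to $(\xi,\zeta)$, and $\|X\|_2\to1$.*
* *(ii) For each $\epsilon>0$ there is a $D$ such that, for all large $p$, some invariant polynomial $Q$ of degree at most $D$ satisfies $\|y-Q\|_2\le\epsilon$.*
* *(iii) $\|\mathbb E[y\mid\pi]-m_y(L)\|_2\to0$.*

A polynomial of degree $D$ couples at most $D$ tasks at a time. We apply Lemma 2.5 to these small tuples, which removes the restriction $H\ll k^2/\alpha^2$.

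**Lemma 3.3.** *Let $Q$ be invariant polynomials of bounded degree and bounded $L^2$ norm. If $H=o(kp)$, then*
$$\big\|\mathbb E[Q(T)\mid M,\pi,T]-\mathbb E[Q(T)\mid\pi,T]\big\|_2\to0.$$
*If $H=o(k)$, then $\|\mathbb E[Q(T)\mid M,T]-\mathbb EQ\|_2\to0$.*

Lastly, we show that linear regression finds $L$. For fixed tasks, let $\Pi$ be the orthogonal projection onto linear surrogates under the law of $T$.

**Lemma 3.4.** *For $y\in\{X,Y\}$, let $c_y=\mathbb Em_y'(\zeta)>0$. Then $\|(\Pi y)(T)-c_yL(T)\|_2\to0$.*

For (d), we show that a bounded number of bits per coordinate of each task suffices, and then search over their values. The proofs are in Appendices A.4–A.7.

**Remark 3.5.** The transfer from a random subset in this example has size of order $p^{-1/2}$. Parts (c) and (d) assume that runs resolve it, while (a) and (b) allow any noise. Well-chosen subsets help by a constant amount. For the $\alpha$ tasks with the largest $a_i^2$, the component of the task matrix along $e$ has norm much larger than $\sqrt\alpha$, and the rest has operator norm $O(\sqrt\alpha)$. Hence $e^\top P_Se\to1$ and $f(S)\to2/(2-\rho)$ in probability.

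## 4 Related Work

**Surrogate Models.** The closest work is Li et al. (2023), from which we take the prediction problem, the sampling scheme, and the two-group setting. Their guarantees concern the best linear fit and the separation of its scores. Our proofs do not use those guarantees. Saunshi et al. (2023) express the residual of a linear datamodel through its higher Fourier coefficients. Zhang et al. (2026) relate linear surrogates to influence functions and report gains from kernel surrogates. Those gains do not contradict our bounds, since their tasks are structured and their estimator uses gradients of the model.

**Lower Bounds and Learning Plateaus.** Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) prove limits on adaptation in MTL that come from the available data. Our resource is the number of training runs. Ghorbani et al. (2021) establish plateaus for kernel regression. For random neural teachers and independent samples, Cui et al. (2023) predicted that linear models are Bayes-optimal at linear sample size. Camilli et al. (2023) proved an equivalence with a generalized linear model for smooth two-layer teachers in a different scaling regime. Theorem 2.1 concerns a different problem, and it allows arbitrary invariant functions and adaptive measurements.

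**Compressing Random Vectors.** Alon and Klartag (2017) bound the number of bits needed to store pairwise inner products, and Hadar et al. (2019) bound the communication needed to estimate a correlation. Theorem 2.1 treats all invariant functions of a growing number of vectors. Lemma 2.4 follows the spherical-harmonic approach of Klartag and Regev (2011). Controlling an adaptively chosen average by mutual information, as we do in Lemma 2.5, is an idea of Russo and Zou (2016). The identity for inclusion matrices in Appendix A.5 is standard in the theory of the Johnson scheme.

## 5 Conclusion

For the random task models studied here, a linear surrogate extracts asymptotically all that a small budget can reveal about the transfer from a random subset. For the shared encoder, its remaining error can be removed, but this takes order $kp$ bits rather than order $k$.

Our lower bounds concern prediction. They do not rule out gains from adaptivity when the goal is to find one good subset. They also rely on independent isotropic directions. It would be interesting to know which effective dimension replaces $p$ for anisotropic tasks, and whether Theorem 3.1(d) can be achieved in polynomial time.

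## A Complete Proofs

Logarithms are natural. We use the following standard facts.

* **Donsker–Varadhan.** For probability measures $\mathsf P,\mathsf Q$ and bounded $\phi$, we have $\mathbb E_{\mathsf P}\phi\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\log\mathbb E_{\mathsf Q}\exp\phi$.
* **Finite classes.** Among $N$ classifiers, the one that best fits $n$ independent examples has expected accuracy within $\sqrt{\log N/(2n)}$ of the best one.
* **Hypercontractivity.** A polynomial $Q$ of degree $m$ in independent standard Gaussians satisfies $\|Q\|_s\le(s-1)^{m/2}\|Q\|_2$ for $s\ge2$.
* **Poincaré.** The inequality $\operatorname{Var}\phi\le\mathbb E\|\nabla\phi\|^2$ holds for independent standard Gaussians, and hence for independent chi variables.
* **Hoeffding decomposition.** A symmetric square-integrable function of $\alpha$ i.i.d. tasks can be written as $G(S)=\sum_{U\subseteq S}G_{|U|}(U)$, where each $G_d$ has mean zero in each argument. Terms with different $U$ are orthogonal, so $\|G\|_2^2=\sum_d\binom\alpha d\|G_d\|_2^2$.

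### A.1 Proof of Lemma 2.4

Write $\mathcal D=\mathrm{KL}(\mu\|\sigma)$. By Schoenberg (1942),
$$K(u,u')=\sum_{\ell\ge0}c_\ell P_\ell(\langle u,u'\rangle),\qquad c_\ell\ge0,\quad\sum_\ell c_\ell=w,$$
where the $P_\ell$ are the Gegenbauer polynomials normalized by $P_\ell(1)=1$. Since $K$ integrates to zero, $c_0=0$. It suffices to bound the double integral of each $P_\ell$, for $\ell\ge1$, by $4(\mathcal D+1)/q$.

For a unit vector $v$, the variable $\langle v,u\rangle$ is symmetric under $\sigma$, and its even moments are at most those of $N(0,1/q)$. Thus
$$\mathbb E_\sigma\exp(x\langle v,u\rangle)\le\exp(x^2/(2q)),\qquad\mathbb E_\sigma\exp(q\langle v,u\rangle^2/4)\le\sqrt2.$$
Donsker–Varadhan gives
$$\|\mathbb E_\mu u\|^2\le\frac{2\mathcal D}q,\qquad\mathbb E_\mu\langle v,u\rangle^2\le\frac{4\mathcal D+2\log2}q.$$
The first inequality handles $P_1(x)=x$.

For $\ell\ge2$, use Laplace's formula $P_\ell(x)=\mathbb E(x+\mathrm i\sqrt{1-x^2}\,\omega)^\ell$, where $\omega$ is one coordinate of a uniform unit vector in $\mathbb R^{q-1}$. The base has modulus at most one, so $|P_\ell(x)|\le x^2+1/(q-1)$. The double integral is therefore at most $(4\mathcal D+2\log2+3/2)/q\le4(\mathcal D+1)/q$. ∎

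### A.2 Proof of Lemma 2.5

Let $N=\lfloor k_0/(2\alpha)\rfloor\ge k_0/(4\alpha)$. Draw tuples $J^1,\dots,J^N$ from $C_1\times\dots\times C_\alpha$, uniformly subject to sharing their $j$-th entry $i$ and having no other repeated index. By symmetry, each has the law of $J$.

Let $\mathcal A$ be the set of their entries other than $i$, so that $|\mathcal A|\le k_0/2$. Given those entries, $i$ is uniform on $C_j\setminus\mathcal A$, which has at least $k_0/2$ elements. For fixed $\mathcal A$, independence of the directions gives
$$\sum_{i'\notin\mathcal A}I(z_{i'};M,z_{\mathcal A})\le I(z_{\mathcal A^c};M\mid z_{\mathcal A})\le H.$$
Hence $\mathcal D:=I(z_i;M,z_{\mathcal A})$ has average at most $2H/k_0$ over the choice of tuples.

Now fix the tuples. Let $\mu$ be the conditional law of $z_i$ given $(M,z_{\mathcal A})$, so that $\mathbb E\,\mathrm{KL}(\mu\|\sigma)=\mathcal D$. Let $u,u'$ be conditionally independent draws from $\mu$. Let $\delta_s(u)$ denote $\Delta_{J^s,j}$ with $z_i$ replaced by $u$. By Jensen's inequality,
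$$\mathbb E\big(\mathbb E[\delta_s(z_i)\mid M]\big)^2\le\mathbb E\Big(\int\delta_s\,d\mu\Big)^2=\mathbb E[\delta_s(u)\delta_s(u')].\tag{5}$$

For deterministic $v,v'$, define $K_s(v,v')=\mathbb E_{z_{\mathcal A}}[\delta_s(v)\delta_s(v')]$. This kernel is positive semidefinite and invariant. It integrates to zero because $\delta_s$ is a martingale difference, and its constant diagonal is at most $w_j$. It is continuous because rotating $v$ amounts to rotating $z_{\mathcal A}$, and rotations act continuously on $L^2$. Lemma 2.4 gives
$$\mathbb EK_s(u,u')\le4w_j(\mathcal D+1)/q.\tag{6}$$

It remains to compare (5) with (6). Let $\mathsf Q$ be the law under which $z_{\mathcal A},u,u'$ are independent and uniform. By convexity of relative entropy, their actual joint law has divergence at most $2\mathcal D$ from $\mathsf Q$.

Under $\mathsf Q$ and given $(u,u')$, the products $\delta_s(u)\delta_s(u')$ are independent, since they use disjoint parts of $z_{\mathcal A}$. They have means $K_s(u,u')$, absolute values at most $4$, and second moments at most $4w_j$. Since $\exp x\le1+x+x^2$ for $|x|\le1$,
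$$\log\mathbb E_{\mathsf Q}\exp\Big(\tau\sum_{s=1}^N\big(\delta_s(u)\delta_s(u')-K_s(u,u')\big)\Big)\le4N\tau^2w_j.$$
Donsker–Varadhan and (6) now yield
$$\frac1N\sum_s\mathbb E[\delta_s(u)\delta_s(u')]\le\frac{4w_j(\mathcal D+1)}q+4\tau w_j+\frac{2\mathcal D}{N\tau}.$$
Averaging over the tuples and using (5) proves (2). ∎

### A.3 Proofs of Theorem 2.1, Corollary 2.2, and Example 2.3

*Proof of Theorem 2.1.* Set $\tau=2\alpha\sqrt H/k_0$. If $\tau>1/4$, then $\varepsilon^2>1$ and (1) is trivial. Otherwise, condition on the number of tasks that $T$ takes from each group. List its elements group by group, in random order within each group. This gives a tuple $J$ as in Lemma 2.5, with $F_J$ not depending on $J$.

Consequently $\sum_jw_j\le1$, and $h_j$ depends only on $(M,J_1,\dots,J_j)$. The difference inside (1) equals $\sum_jh_j$. Summing (2) gives
$$\sum_j\mathbb Eh_j^2\le\frac4q+\frac{8H}{k_0q}+\frac{16\alpha\sqrt H}{k_0}.$$

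Let $\bar h_j=\mathbb E[h_j\mid M,J_1,\dots,J_{j-1}]$. Given the earlier indices, $J_j$ is uniform over at least $k_0/2$ values. The variables $\Delta_{J,j}$ for these values are orthogonal, since each has mean zero in its last direction. Their average has second moment at most $2w_j/k_0$, so Jensen's inequality gives $\mathbb E\bar h_j^2\le2w_j/k_0$.

The variables $h_j-\bar h_j$ are martingale differences. Therefore
$$\mathbb E\Big(\sum_jh_j\Big)^2\le2\sum_j\mathbb Eh_j^2+2\alpha\sum_j\mathbb E\bar h_j^2\le2\sum_j\mathbb Eh_j^2+\frac{4\alpha}{k_0}\le\varepsilon^2.$$
Averaging over the group counts proves (1). Finally, every procedure has accuracy at most $\frac12+\frac12\mathbb E|\mathbb E[Y(T)\mid M,T]|$. By (1), this is at most $\mathrm{acc}_0+\varepsilon/2$. ∎

*Proof of Corollary 2.2.* The class contains the rule $\operatorname{sign}\bar Y$, with $\theta$ the indicator of one group, and this rule has accuracy $\mathrm{acc}_0$. There are at most $2^{k+\alpha+1}\le4^k$ rules. The finite-class bound, applied conditionally on the tasks, gives accuracy at least $\mathrm{acc}_0-\sqrt{k/n'}$. Combining this with Theorem 2.1 proves the claim. ∎

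*Proof of Example 2.3.* By rotation invariance, the conflict events within $T$ are pairwise independent. Their probabilities sum to $1/2$. By the Bonferroni inequalities, their union has probability in $[3/8,1/2]$, so $\mathrm{acc}_0\le5/8$.

The conflict graph on $[k]$ determines $Y$. Its expected number of edges is at most $k^2/\alpha^2$. With probability at least $0.95$, it therefore belongs to the family of $k^{O(k^2/\alpha^2)}$ graphs with at most $20k^2/\alpha^2$ edges.

Also, $m$ quadratic polynomials in $v\le m$ real variables have at most $(Cm/v)^v$ strict sign patterns, for an absolute constant $C$ (Warren, 1968). For $v>m$, there are at most $2^v$. Taking $m=\binom k2$ and $v=kq$ shows that the graph almost surely belongs to a family of size $k^{O(kq)}$. The finite-class bound, applied to the smaller family, completes the proof. ∎

### A.4 Proof of Lemma 3.2

Take $S=[\alpha]$, $A=A_S$, and $W=(A-\alpha I)/\sqrt{\alpha p}$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $W$. We use two results on Wishart matrices.

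* The empirical law of the $\lambda_j$ converges weakly to $\nu$ in probability (Marchenko and Pastur, 1967, for $\gamma>0$; Bai and Yin, 1988, for $\gamma=0$).
* With probability at least $1-2\exp(-x^2/2)$, the square root of every eigenvalue of $A$ is within $\sqrt p+x$ of $\sqrt\alpha$ (Davidson and Szarek, 2001). Hence each moment of $\|W\|_{\rm op}$ and $\|A\|_{\rm op}/\alpha$ is bounded.

**Part (i).** By orthogonal invariance, we may take the coordinate vector $u$ of $e$ in an eigenbasis to be uniform on the sphere and independent of the eigenvalues. For a vector $c$ determined by the eigenvalues, with average entry $\bar c$, put $Z(c)=\sqrt{p/2}\sum_j(c_j-\bar c)u_j^2$. The fourth moments of $u$ give
$$\mathbb E[Z(c)^2\mid\lambda]=\frac1{p+2}\sum_j(c_j-\bar c)^2.\tag{7}$$
Taking $c_j=(\mathbf 1\{j\le r\}-\rho)/\sqrt{\rho(1-\rho)}$ gives $X$. In particular, $\mathbb EX=0$ and $\|X\|_2\to1$. Taking $c_j=\varphi(\lambda_j)$ for a fixed polynomial $\varphi$ gives the invariant polynomial
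$$Z_\varphi=\sqrt{p/2}\,\big(e^\top\varphi(W)e-\operatorname{tr}\varphi(W)/p\big).$$

Let $\chi(x)=(\mathbf 1\{x>t\}-\rho)/\sqrt{\rho(1-\rho)}$. The fraction of indices with $\mathbf 1\{j\le r\}\ne\mathbf 1\{\lambda_j>t\}$ tends to zero in probability. By (7) and the moment bounds,
$$\limsup\|X-Z_\varphi\|_2\le\|\chi-\varphi\|_{L^2(\nu)}.\tag{8}$$

Writing $u=g/\|g\|$ for a standard Gaussian vector $g$ gives
$$Z(c)=\frac p{\|g\|^2}\cdot\frac1{\sqrt{2p}}\sum_j(c_j-\bar c)(g_j^2-1).$$
In both cases above, $\max_j|c_j|$ is bounded in probability. Apply the Lindeberg theorem conditionally on $\lambda$. It shows that $(X,Z_\varphi)$ converges to a centered normal pair $(\xi,\xi_\varphi)$, whose covariance is that of $(\chi,\varphi)$ under $\nu$.

For $\varphi(x)=x$, we have $L-Z_\varphi=\operatorname{tr}W/\sqrt{2p}$, which has second moment $1/p$. This proves (i).

**Part (ii).** Polynomials are dense in $L^2(\nu)$, so (8) handles $X$. For $Y$, choose $\varphi$ so close to $\chi$ that $\xi_\varphi$ is nondegenerate and $\|\operatorname{sign}\xi-\operatorname{sign}\xi_\varphi\|_2<\epsilon/2$. Then choose a polynomial $\psi$ with $\|\operatorname{sign}\xi_\varphi-\psi(\xi_\varphi)\|_2<\epsilon/2$. Hypercontractivity bounds each moment of $Z_\varphi$. Hence
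$$\|Y-\psi(Z_\varphi)\|_2\to\|\operatorname{sign}\xi-\psi(\xi_\varphi)\|_2<\epsilon.$$

**Part (iii).** We first show that the radii $s_i$ have a negligible effect. For an integer $m\ge1$,
$$\partial_{s_i}\big(\sqrt{p/2}\,e^\top W^me\big)=\frac{\sqrt{2/\alpha}}{s_i}\sum_{l=0}^{m-1}\big\langle\beta_i,(I-ee^\top)W^le\big\rangle\big\langle\beta_i,W^{m-1-l}e\big\rangle.\tag{9}$$

Let $\Gamma=[\beta_1,\dots,\beta_\alpha]$. Multiplying $\Gamma$ on the right by an orthogonal matrix preserves both its law and $A$. Thus, for any vector $v$ determined by $A$, the conditional law of $\Gamma^\top v$ given $A$ is uniform on the sphere of radius $\sqrt{v^\top Av}$ in $\mathbb R^\alpha$. Each inner product in (9) therefore has bounded sixth moment.

Since $s_i$ is a chi variable with $p-1$ degrees of freedom, $\|1/s_i\|_6=O(p^{-1/2})$. By Hölder's inequality, (9) has second moment $O(1/(\alpha p))$. The sum over $i$ is $O(1/p)$.

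For the trace term, the gradient of $\operatorname{tr}W^m$ with respect to $\Gamma$ is $2mW^{m-1}\Gamma/\sqrt{\alpha p}$. Its squared Frobenius norm is at most $4m^2\|W\|_{\rm op}^{2m-2}\|A\|_{\rm op}/\alpha$. Hence $\operatorname{Var}(\operatorname{tr}W^m/\sqrt{2p})=O(1/p)$. Together with the Poincaré inequality in the radii, these estimates give
$$\|Z_\varphi-\mathbb E[Z_\varphi\mid a,z]\|_2\to0.$$

By (8), the same holds for $X$. Since the limit of $X$ has no atom at zero, $Y=\operatorname{sign}\mathbb E[X\mid a,z]$ with probability tending to one. So each $y$ is within $o(1)$ in $L^2$ of a function of $(a,z)$. Because $a,s,z$ are independent,
$$\|\mathbb E[y\mid\pi]-\mathbb E[y\mid a]\|_2\to0.$$

It remains to bound $\eta=\mathbb E[y\mid a]-m_y(L)$. Take $Q$ from (ii). The function $\mathbb E[Q\mid a]$ is a polynomial of degree at most $2D$ in $a$, and it is unchanged by orthogonal maps of $\mathbb R^\alpha$. It is therefore a polynomial of degree at most $D$ in $L$.

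Enlarge $D$ so that $m_y(\zeta)$ is within $\epsilon$ in $L^2$ of a polynomial of degree at most $D$ in $\zeta$. Each moment of $L$ is bounded. Hence, for large $p$, $\eta$ is within $3\epsilon$ of the span of $1,L,\dots,L^D$.

On the other hand, (i) and uniform integrability give $\mathbb E[\eta L^j]=\mathbb E[(y-m_y(L))L^j]\to0$ for each $j\le D$. The Gram matrix of $1,L,\dots,L^D$ has a nonsingular limit, so the projection of $\eta$ onto their span tends to zero. Thus $\limsup\|\eta\|_2\le3\epsilon$ for every $\epsilon>0$. ∎

### A.5 Proof of Lemma 3.3

Let $D$ bound the degree of $Q$. Its Hoeffding kernels $Q_d$ vanish for $d>D$. Each is invariant and has degree at most $2D$ in the task coordinates. Fix $1\le d\le D$ with $Q_d\neq0$. For a $d$-subset $U$ of $[k]$, put
$$G(U)=Q_d(U)-\mathbb E[Q_d(U)\mid\pi],\qquad h(U)=\mathbb E[G(U)\mid M,\pi].$$
Each $G(U)$ has mean zero in each argument. These variables are therefore orthogonal, and $\|G(U)\|_2\le\|Q_d\|_2$. For the first claim, it suffices to show that $\|\sum_{U\subseteq T}h(U)\|_2\to0$.

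**A single tuple.** Clip $Q_d$ at $\pm\Lambda\|Q_d\|_2$. By hypercontractivity, this changes it by at most $9^D\|Q_d\|_2/\Lambda$ in $L^2$. Condition on $\pi$, and apply Lemma 2.5 to the clipped kernel divided by $\Lambda\|Q_d\|_2$. We use $d$ in place of $\alpha$, take every $C_j=[k]$, and bound each $w_j$ by one. The triangle inequality gives
$$\frac{\operatorname{avg}_U\mathbb Eh(U)^2}{\|Q_d\|_2^2}\le2\Lambda^2d^2\Big(\frac4q+\frac{8H}{kq}+4\tau+\frac{16dH}{k^2\tau}\Big)+\frac{2\cdot81^D}{\Lambda^2}.$$
Here $q=p-1$. By (4), $p=o(k)$, so $H=o(kp)$ implies $H=o(k^2)$. Letting $p\to\infty$, then $\tau\to0$, and then $\Lambda\to\infty$ yields
$$\operatorname{avg}_U\mathbb Eh(U)^2=o(1)\|Q_d\|_2^2.\tag{10}$$

**Summing over tuples.** Let $N(U,U')$ count the $\alpha$-subsets containing $U\cup U'$. With $s=|U\cap U'|$, Vandermonde's identity gives
$$N(U,U')=\binom{k-2d+s}{k-\alpha}=\sum_{j=0}^d\binom sj\binom{k-2d}{k-\alpha-j}.$$
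Each matrix $\binom{|U\cap U'|}{j}$ is a Gram matrix, since it counts common $j$-subsets. For $j=d$, it is the identity. Hence $N=N_1I+N'$, where $N_1=\binom{k-2d}{\alpha-d}$ and $N'$ is positive semidefinite.

The diagonal entries of $N$ equal $N_0=\binom{k-d}{\alpha-d}$. The ratio $N_1/N_0$ is the probability that a random $(\alpha-d)$-subset of $k-d$ elements avoids $d$ given ones. Thus $1-d\alpha/k\le N_1/N_0\le1$. By conditional Jensen and orthogonality,
$$\mathbb E[h^\top N'h]\le\mathbb E[G^\top N'G]\le(N_0-N_1)\binom kd\|Q_d\|_2^2.$$
Using $N_0\binom kd/\binom k\alpha=\binom\alpha d$, we obtain
$$\mathbb E\Big(\sum_{U\subseteq T}h(U)\Big)^2=\frac{\mathbb E[h^\top Nh]}{\binom k\alpha}\le\binom\alpha d\Big(\operatorname{avg}_U\mathbb Eh(U)^2+\frac{d\alpha}k\|Q_d\|_2^2\Big).\tag{11}$$
This tends to zero by (10), because $\binom\alpha d\|Q_d\|_2^2\le\|Q\|_2^2$.

**The case $H=o(k)$.** Take instead $G(U)=Q_d(U)$ and $h(U)=\mathbb E[G(U)\mid M]$. Averaging over random families of $\lfloor k/d\rfloor$ disjoint sets gives
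$$\operatorname{avg}_UI(\beta_U;M)\le H/\lfloor k/d\rfloor\to0.$$
For $|F|\le1$, Pinsker's inequality gives $\mathbb E(\mathbb E[F(\beta_U)\mid M]-\mathbb EF)^2\le2I(\beta_U;M)$. The same clipping argument proves (10), and (11) applies unchanged. ∎

### A.6 Proof of Lemma 3.4

We may assume $\alpha\le k/2$. The matrix $\Sigma=\mathbb E[\mathbf 1_T\mathbf 1_T^\top]$ has eigenvalue $\alpha^2/k$ on the constant vector and $\alpha(k-\alpha)/(k(k-1))$ on its orthogonal complement. Thus $(\Pi G)(S)=\mathbb E_T[\kappa(S,T)G(T)]$, where
$$\kappa(S,T)=\mathbf 1_S^\top\Sigma^{-1}\mathbf 1_T=1+\frac{k(k-1)}{\alpha(k-\alpha)}\Big(|S\cap T|-\frac{\alpha^2}k\Big).\tag{12}$$

Let $G$ be symmetric with Hoeffding kernels $G_d$. For fixed subsets, $\mathbb E[G(S)G(T)]=\sum_{U\subseteq S\cap T}\|G_{|U|}\|_2^2$. Now draw $S$ and $T$ independently, and fix a $d$-subset $U$. Then $\Pr[U\subseteq S]=\binom\alpha d/\binom kd\le(\alpha/k)^d$. Given $U\subseteq S\cap T$, the mean of $|S\cap T|$ is $d+(\alpha-d)^2/(k-d)\le d+\alpha^2/k$. Therefore
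$$\|(\Pi G)(T)\|_2^2=\mathbb E[\kappa(S,T)G(S)G(T)]\le\sum_d\binom\alpha d\|G_d\|_2^2\Big(\frac\alpha k\Big)^d\Big(1+\frac{2dk}\alpha\Big).$$
The product of the last two factors is at most $3$ for $d\le1$, and at most $6\alpha/k$ for $d\ge2$. Take $G=y-c_yL$ and note that $\Pi L=L$. It suffices to show that the Hoeffding components of $G$ of orders $0$ and $1$ tend to zero in $L^2$.

By invariance, $\mathbb E[y\mid\beta_i]$ depends only on $\pi_i$. Hence $y$ and $\mathbb E[y\mid\pi]$ have the same components of these orders. By Lemma 3.2(iii), we may replace $y$ with $m_y(L)$, whose mean tends to zero.

Write $L=L'+l_1$ with $l_1=(a_1^2-1)/\sqrt{2\alpha}$. Since $m_y''$ is bounded,
$$\mathbb E[m_y(L)\mid a_1]=\mathbb Em_y(L')+l_1\mathbb Em_y'(L')+O(l_1^2).$$
Center this identity and sum over the $\alpha$ tasks. The centered remainders are independent, each of norm $O(1/\alpha)$. The order-one component is thus within $O(\alpha^{-1/2})$ of $L\,\mathbb Em_y'(L')$. Finally, $\mathbb Em_y'(L')\to c_y$. ∎

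### A.7 Proof of Theorem 3.1

**Parts (a) and (b).** Conditional expectations are contractions in $L^2$. By Lemma 3.2(ii), the conclusions of Lemma 3.3 therefore hold for $X$ and $Y$. If $H=o(k)$, this gives $\|\mathbb E[Y(T)\mid M,T]\|_2\to0$, since $\mathbb EY\to0$. This proves (a).

If $H=o(kp)$, then Lemma 3.2(iii) gives
$$\|\mathbb E[y(T)\mid M,\pi,T]-m_y(L(T))\|_2\to0.$$
Even if the profiles are revealed, the accuracy is at most $\frac12+\frac12\mathbb E|m_Y(\zeta)|+o(1)$. Since $m_Y(\zeta)$ has the sign of $\zeta$,
$$\tfrac12+\tfrac12\mathbb E|m_Y(\zeta)|=\Pr[\operatorname{sign}\xi=\operatorname{sign}\zeta]=1-\frac{\arccos R}\pi.$$
By Cauchy–Schwarz, the absolute correlation of any prediction with $X(T)$ is at most $\|\mathbb E[X(T)\mid M,\pi,T]\|_2/\|X\|_2$, which tends to $R$. Since $f$ is affine in $X$, this proves (b).

**Part (c).** Let $x(S)=\Sigma^{-1/2}\mathbf 1_S$. Then $\mathbb E[x(T)x(T)^\top]=I$, and (12) gives $\|x(S)\|^2=k$. Let $S_1,\dots,S_n$ be the sampled subsets.

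For one-bit runs, use the linear surrogate $\tilde g(S)=\frac1n\sum_j\kappa(S,S_j)Y(S_j)$. Given the tasks, its mean is $\Pi Y$, and its mean squared distance from $\Pi Y$ is at most $k/n$. By Lemma 3.4, $\tilde g(T)-c_YL(T)\to0$ in probability. By Lemma 3.2(i), the accuracy of $\operatorname{sign}\tilde g$ tends to $\mathrm{acc}_R$.

For least squares, note that constants are linear surrogates because $|S|=\alpha$. By (3), fitting $f$ is equivalent to fitting $X$. Call the latter fit $\hat g$. The matrix Chernoff bound (Tropp, 2012), for independent isotropic vectors of squared norm $k$, gives
$$\Pr\Big[\lambda_{\min}\Big(\frac1n\sum_jx(S_j)x(S_j)^\top\Big)\le\frac12\Big]\le k\exp\Big(-\frac n{8k}\Big)\le\frac1k.$$
Outside this event, the normal equations imply
$$\mathbb E_T\big(\hat g(T)-(\Pi X)(T)\big)^2\le4\Big\|\frac1n\sum_jx(S_j)\,(X-\Pi X)(S_j)\Big\|^2.$$
Given the tasks, the summands are independent and centered. The right side therefore has mean at most $4k\|X\|_2^2/n\to0$.

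By Lemma 3.4, $\hat g(T)-RL(T)\to0$ in probability, and Lemma 3.2(i) proves (c). Rounding $f\in[1,4]$ to precision $1/p$ changes $X$ uniformly by $O(p^{-1/2})$. Outside the same event, it changes the fit by $O(p^{-1/2})$ in $L^2(T)$.

**Part (d).** Fix $\epsilon>0$, and take $Q$ of degree at most $D$ with $\|Y-Q\|_2\le\epsilon$. Partition $\mathbb R$ into $2^m$ intervals of equal Gaussian mass. For each of the $\alpha p$ coordinates $j$, let $\mathsf E_j$ average that coordinate over the interval containing it.

Univariate polynomials of degree at most $2D$ form a finite-dimensional space. By martingale convergence, there are numbers $\eta_m\to0$ such that every such polynomial satisfies $\|\psi-\mathsf E_j\psi\|_2^2\le\eta_m\operatorname{Var}\psi$.

The $\mathsf E_j$ are commuting orthogonal projections. Put $\tilde Q=(\prod_j\mathsf E_j)Q$, and let $\operatorname{Var}_j$ denote variance over coordinate $j$. Then
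$$\|Q-\tilde Q\|_2^2\le\sum_j\|Q-\mathsf E_jQ\|_2^2\le\eta_m\sum_j\mathbb E\operatorname{Var}_jQ\le2D\eta_m\|Q\|_2^2.$$
The last step holds because each Hermite term of $Q$ involves at most $2D$ coordinates.

Choose $m$, independently of $p$, so that $\|Y-\tilde Q\|_2\le2\epsilon$. Then $\operatorname{sign}\tilde Q$ errs with probability at most $4\epsilon^2$. As a classifier of subsets, it is determined by the intervals containing the $kp$ task coordinates. It therefore belongs to a known class of size at most $2^{mkp}$.

The finite-class bound gives accuracy at least $1-4\epsilon^2-\sqrt{mkp/n}$. Letting $\epsilon\to0$ sufficiently slowly proves (d). ∎
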